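# Data-Driven Kalman Filtering from State Samples without Time Stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman filter for the physical state of an unknown linear system can be learned from a fast input-output record and a slow state record. This paper asks whether that remains possible when the $N$ state samples carry no time stamps, so that only their order is known. The answer depends on the ratio $L$ of the lengths of the two records. For stable, controllable systems with white Gaussian inputs, we design a filter whose error covariance is within $e^{O(L)}\ln N/N$ of the optimum, for every sampling schedule and at any noise level. For fixed $L$, this is within a factor $O(\ln N)$ of the best rate attainable with time stamps. Conversely, if $L\gg\ln N(\ln\ln N)^2$, no filter is asymptotically better in the worst case than the constant estimate zero. The transition from a nearly parametric rate to no learning at all therefore occurs at $L=(\ln N)^{1+o(1)}$.

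## 1 Introduction

Input-output data determine a linear system only up to a change of coordinates. This suffices for learning an output predictor [2], but not for estimating a prescribed physical state, where outputs alone force linear regret [3]. Duan, Liu, Xing, and Johansson [1] fix the coordinates with $N$ state samples taken at slow, possibly irregular instants $k_1<k_2<\cdots$. They regress the outputs following each $k_i$ on $x_{k_i}$ and the inputs, and prove an $O(N^{-1/2})$ gap to the Kalman error covariance.

Their method needs every $k_i$ exactly. Yet the slow samples typically come from a laboratory and the fast ones from plant sensors, with no common clock. This raises a question that appears to be new: *are the sampling instants needed at all?*

Two lines of work are related. The first is *unlabeled sensing*. The closest result is due to Haghighatshoar and Caire [4], who treat static regression from an unknown ordered subset of the responses. Their guarantee requires that only a small fraction be missing, and their error bound does not vanish at a fixed noise level. When the order is lost too, estimation becomes impossible above a noise threshold [5]. The second line is *path detection*. It covers a noise-free subsequence planted uniformly at random [6] and an arbitrary path hidden in independent Gaussian noise [7, 8]. None of these results gives consistent estimation from an arbitrary sparse subsequence of a noisy trajectory.

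This paper establishes the following.

1. For every schedule, the two records can be aligned coarsely from the data. The model, including its noise covariances, is then identified in physical coordinates (**Theorem 1**).
2. The resulting filter has gap $e^{O(L)}\ln N/N$ (**Theorem 3**). For fixed $L$, this improves on the rate in [1] without using time stamps, and it is optimal up to the logarithm.
3. If $L\gg\ln N(\ln\ln N)^2$, there is a random schedule under which the state record looks independent of the input-output record, for every system (**Theorems 2 and 4**).
4. These bounds locate the critical sampling ratio up to a factor $O((\ln\ln N)^2)$ (**Corollary 1**).

Several ideas are borrowed. Weighting a cone inversely to its width comes from [7]. Finding nearly affine pieces by descending to a nearly extremal slope is familiar from [9]. Third-order moments are classical shift invariants [10, 11]. The hard schedule modifies the unpredictable paths of Häggström and Mossel [12], which were used for lower bounds in [7]. The second-moment calculation resembles that for broken samples [13].

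Section 2 states the problem, and Section 3 constructs the filter. Sections 4 and 5 analyze the data and the filtering performance. Section 6 gives an example, Section 7 concludes, and Section 8 contains the proofs.

*Notations:* $|\cdot|$ is the Euclidean norm or the cardinality, $\|\cdot\|$ the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\mathrm{TV}$ the total variation distance. The constants $c>0$ and $\rho\in(0,1)$ depend only on the set $\Theta$ below and may change from line to line.

## 2 Problem Formulation

### 2.1 System Model

Consider
$$x_{t+1}=Ax_t+Bu_t+\omega_t,\qquad y_t=Cx_t+\nu_t,\qquad t\in\mathbb Z,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$, $\omega_t\sim\mathcal N(0,Q)$, and $\nu_t\sim\mathcal N(0,R)$. The parameter $\theta=(A,B,C,Q,R)$ is unknown.

**Assumption 1.** $\theta$ lies in a known compact set $\Theta$, on which $A$ is Schur stable, $(A,B)$ is controllable, and $Q,R>0$.

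**Assumption 2.** $u_t\sim\mathcal N(0,I_m)$, all inputs and noises are independent, and the trajectory is stationary.

Stability and Gaussian inputs are also assumed in the analysis of [1]. Observability is not needed here. Write $\Pi=\mathbb E x_tx_t^\top$. Let $H_j=A^{j-1}B$ for $j\ge1$ and $H_j=0$ otherwise.

### 2.2 Data Collection

A *schedule* is any integer sequence $k$ with $1\le k_1<\dots<k_N\le T$, where $N\ge2$. The data are
$$\mathcal D=\{(u_t,y_t)_{t=1}^T,\ (z_i)_{i=1}^N\},\qquad z_i=x_{k_i}.$$
The schedule is not observed. The *sampling ratio* is $L=\lceil T/N\rceil$, and individual spacings are unrestricted. Random schedules independent of the trajectory are covered by conditioning.

**Motivating Example.** In the reactor of [1], temperature is logged automatically and concentration is found by chemical analysis. Our data arise if the vials are numbered but the times at which they were filled are not recorded.

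### 2.3 Problem Statement

A filter maps $\mathcal D$ and the history $(u_s,y_s)_{s\le t}$ of an independent copy of (1) to an estimate $\hat x_t$ of the state of that copy. Let $P_e$ be its error covariance, averaged also over $\mathcal D$. Let $x_t^*$ and $P$ be the estimate and error covariance of the true steady-state Kalman filter. By orthogonality, $P_e\ge P$, and the *gap* is
$$\Delta(\theta,k)=\operatorname{tr}(P_e-P)=\mathbb E|\hat x_t-x_t^*|^2.\tag{2}$$
The estimate $\hat x_t=0$ has gap $\Delta_0(\theta)=\mathbb E|x_t^*|^2$, which is positive because $B\ne0$.

**Problem:** Determine for which $(N,L)$ the gap can be made small for all $\theta$ and $k$, and at what rate.

## 3 Filter Design

### 3.1 Coarse Alignment

Since $\mathbb Ez_iu_t^\top=H_{k_i-t}$, the mean of the array $(z_iu_t^\top)_{i,t}$ is concentrated along the curve $t=k_i$. Its sum over $t$ is $\bar H=(I-A)^{-1}B\neq0$. Put $d=\min_\Theta\|\bar H\|>0$. We search for nearly straight pieces of this curve.

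Fix $\eta\le1/48$ with $1/\eta$ an integer, small enough in terms of $\Theta$ alone (see Section 8.3). Set
$$\lambda=68L,\quad J=\frac{8\lambda}{\eta},\quad K=2\Big\lceil\frac{4\ln T}{J}\Big\rceil,\quad q=\frac{JK}8,\quad M=K2^J,\quad W=\lambda M,\quad V=(\lambda+6)W.$$
Then
$$q\ge\ln T,\qquad V\le e^{cL}\ln N.\tag{3}$$

The *slope* of an index interval $I=[a,b]$ is $s(I)=(k_b-k_a)/(b-a)\ge1$. Starting from index 1, cut the indices into *cells* of length $2^J$, *blocks* of length $M$, and *groups* of length $W$. Neighbors share an endpoint. Group $g$ is $[1+gW,1+(g+1)W]$, for $0\le g<G=\lfloor(N-1)/W\rfloor$. It begins at the unknown time $\kappa_g=k_{1+gW}$.

A *cone* in a cell is specified by:

- a tip $(i^*,t^*)$, with $i^*$ in the cell but not its right endpoint, and $1\le t^*\le T$;
- a set of $J/4$ integer levels $j\in(J/2,J]$, each with a sign $e_j\in\{\pm1\}$;
- slopes $s_j\in\eta\mathbb Z\cap[1,2\lambda]$, nondecreasing in $j$.

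Its *tube* at level $j$ is the set of integer pairs $(i,t)$ with
$$2^{j-2}<e_j(i-i^*)\le2^{j-1},\qquad|t-t^*-s_j(i-i^*)|\le6\eta2^j.\tag{4}$$

**Lemma 1.** *Every cell of slope at most $2\lambda$ has a cone with $t^*=k_{i^*}$ such that every index $i$ of its level-$j$ tube lies in the cell and satisfies $|k_i-t^*-s_j(i-i^*)|\le5\eta2^j$.*

A *template* of a block consists of $K/2$ cones in distinct cells of that block, and hence of $q$ tubes. It must satisfy three conditions:

1. All tubes lie in $\text{block}\times[1,T]$.
2. The tip times increase from cell to cell, and any two differ by at most $W$.
3. Every $i$ and every $t$ meets at most eight tubes.

The *position* of a template is its first tip time. Its weight $w(i,t)$ is the sum of $2^{2-j}$ over the tubes containing $(i,t)$, where $j$ is the level of the tube. The template *passes* if
$$\|Z(w)\|\ge dq/2,\qquad Z(w)=\sum_{i,t}w(i,t)z_iu_t^\top.$$

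### 3.2 Shift-Invariant Moments

Templates do not reveal the individual $k_i$, so we identify the model from moments that do not depend on them. The Wick product of centered jointly Gaussian scalars $v_1,v_2,v_3$ is
$$v_1v_2v_3-v_1\mathbb Ev_2v_3-v_2\mathbb Ev_1v_3-v_3\mathbb Ev_1v_2.$$
Put $\ell=2n^2$. Let $\psi_t$ stack the tensors $u_t\otimes u_{t-a}\otimes u_{t-a-b}$ for $0\le a,b<\ell$, with each entry replaced by the corresponding Wick product. Define
$$\mathcal M=\sum_{t\in\mathbb Z}\mathbb E[x_0^{\otimes3}\otimes\psi_t],\qquad\Phi(\theta)=\big(\mathcal M,\ \Pi,\ (CH_j)_{j=1}^n,\ C\Pi C^\top+R\big).$$

**Algorithm 1.** If $N<38W$, take any $\hat\theta\in\Theta$ and go to Step 5.

1. Call a group $g\in[1,G-2]$ *anchored* if a template of one of its blocks passes. Let $\tau_g$ be the smallest position of such a template.
2. Let $\mathcal A$ be the set of $g\in[9,G-10]$ such that both groups $g\pm8$ are anchored and $\tau_{g+8}-\tau_{g-8}\le V$.
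3. With $X_g=\sum_{i=gW+1}^{(g+1)W}z_i^{\otimes3}$, compute
$$\hat{\mathcal M}=\frac1{W|\mathcal A|}\sum_{g\in\mathcal A}X_g\otimes\sum_{t=\tau_{g-8}+2\ell}^{\tau_{g+8}}\psi_t,\tag{5}$$
or set $\hat{\mathcal M}=0$ if $\mathcal A$ is empty.
4. Complete $\hat{\mathcal M}$ to $\hat\Phi$ with the sample means of $z_iz_i^\top$, $y_tu_{t-j}^\top$, and $y_ty_t^\top$. Take $\hat\theta\in\arg\min_{\theta'\in\Theta}|\Phi(\theta')-\hat\Phi|$.
5. Run the steady-state Kalman filter of the model $\hat\theta$.

**Remark 1.** Each group in (5) is located by two distant groups rather than by its own samples. This removes the selection bias that correlating on a fitted alignment would introduce.

## 4 Data Informativity Analysis

We first show that the alignment succeeds and that the moments determine the model.

**Proposition 1.** *Let $N\ge38W$. For every schedule, the following hold with probability at least $1-cT^{-4}$:*

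*(a) every passing template of a group $g$ has position in $[\kappa_g-3W,\kappa_{g+1}+3W]$;*

*(b) $|\mathcal A|\ge N/(4W)$.*

**Proposition 2.** *For all $\theta,\theta'\in\Theta$, $\ |\theta-\theta'|\le c|\Phi(\theta)-\Phi(\theta')|$.*

**Theorem 1.** *Under Assumptions 1 and 2, for every schedule,*
$$\mathbb E|\hat\theta-\theta|^2\le e^{cL}\,\frac{\ln N}N.$$

This bound becomes vacuous once $L$ exceeds a multiple of $\ln N$. Slightly beyond that point, the data themselves cease to link the two records. Let $\mathbb P^0_\theta$ be the law under which $(u,y)$ follows (1) and the $z_i$ are i.i.d. $\mathcal N(0,\Pi)$, independent of $(u,y)$.

**Theorem 2.** *Let $N\ge16$, $T=LN$, $\delta\in(0,1)$, and*
$$L\ge c\,\delta^{-2}\ln N\,(\ln\ln N)^2.\tag{6}$$
*There is a random schedule, independent of the trajectory and with all spacings in $[L/2,L]$, such that for every $\theta\in\Theta$ the law $\mathbb P_\theta$ of $\mathcal D$ satisfies $\mathrm{TV}(\mathbb P_\theta,\mathbb P_\theta^0)\le\delta$.*

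The schedule is supplied by the next lemma. For a random schedule and $S\subset\{1,\dots,N\}$, write
$$p(S)=\max_{(t_i)}\mathbb P(k_i=t_i\text{ for all }i\in S).$$

**Lemma 2.** *For $N\ge16$ and $L\ge8$, there is a random schedule with $k_0=0$ and all $k_i-k_{i-1}\in[L/2,L]$ such that, for an absolute constant $c_0$ and all $r\ge0$,*
$$\sum_{|S|=r}p(S)\le\Big(\frac{c_0\ln N(\ln\ln N)^2}{L}\Big)^r.$$

**Remark 2.** The corresponding overlap estimate in [7] has scale $(\ln N)^2\ln\ln N$. Lemma 2 uses non-monotone weights and bounds all coordinates in $S$ jointly. This is what brings Theorem 2 close to Theorem 1.

## 5 Filter Performance Evaluation

**Theorem 3.** *Under Assumptions 1 and 2, for every $\theta\in\Theta$ and every schedule, Algorithm 1 satisfies*
$$\|P_e-P\|\le\Delta(\theta,k)\le e^{cL}\,\frac{\ln N}N.$$

For the converse, write $\theta^-=(A,-B,-C,Q,R)$.

**Theorem 4.** *Let $N,T,L,\delta$ be as in Theorem 2 and $\theta\in\Theta$. For every filter, even one that knows the pair $\{\theta,\theta^-\}$, there is a schedule with spacings in $[L/2,L]$ such that*
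$$\max\{\Delta(\theta,k),\Delta(\theta^-,k)\}\ge(1-2\delta)\Delta_0(\theta).$$

Let $\Delta^*$ be the infimum over filters of $\sup_{\theta\in\Theta,\,k}\Delta(\theta,k)$, with $T=LN$.

**Corollary 1.** *Suppose $\Theta$ has nonempty interior and is invariant under $\theta\mapsto\theta^-$. As $N\to\infty$:*

*(a) if $L$ is fixed, then $1/(cN)\le\Delta^*\le e^{cL}\ln N/N$, and the lower bound holds even with time stamps;*

*(b) if $L=o(\ln N)$, then $\Delta^*=N^{-1+o(1)}$;*

*(c) if $L/(\ln N(\ln\ln N)^2)\to\infty$, then $\Delta^*\to\max_\Theta\Delta_0$.*

**Remark 3.** For large $L$, the number of state samples needed to reach a small fixed gap thus lies between $\exp(L/(c\ln^2L))$ and $\exp(cL)$. Losing the time stamps costs almost nothing in the exponent of $N$, but nearly an exponential factor in the sampling ratio.

## 6 Example

Take $n=m=p=1$ and, for $2/3<b^2<2$,
$$A=0,\quad B=b,\quad C=1/b,\quad Q=2-b^2,\quad R=3-2/b^2.$$
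For every such $b$, the sequence $y_t-u_{t-1}$ is white with variance 2 and independent of $u$, and the $z_i$ are i.i.d. $\mathcal N(0,2)$. Neither record alone carries any information on $b$. The Kalman estimate nevertheless depends on it:
$$x_t^*=bu_{t-1}+\frac{2-b^2}{2b}(y_t-u_{t-1}).$$
The zero-lag entry of $\mathcal M$ equals $6b^3$. Hence (5) recovers $b$, uniformly on compact sets, whenever $L=o(\ln N)$.

For $b=\pm1$, we have $P=1/2$ and $\Pi=2$. Under (6), every filter has mean-square error at least $2-3\delta$ for one of the two signs and some schedule.

## 7 Conclusion

The order of the state samples suffices to learn the Kalman filter at a nearly optimal rate when $L=o(\ln N)$, and it does not suffice when $L\gg\ln N(\ln\ln N)^2$. We do not close the window between these conditions or decide whether the logarithm in Theorem 3 is necessary.

The results describe what is statistically possible. Algorithm 1 scans polynomially many templates in $T$, but its constants are far too large for practical use. The converse concerns white Gaussian inputs and does not apply to inputs designed to encode time.

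## 8 Appendix

### 8.1 Preliminaries

We use four known results.

**(F1)** By [14] and the formula for a Gaussian mean shift, for $\Sigma_1>0$,
$$\mathrm{TV}\big(\mathcal N(\mu_1,\Sigma_1),\mathcal N(\mu_2,\Sigma_2)\big)\le\tfrac12|\Sigma_1^{-1/2}(\mu_1-\mu_2)|+\tfrac32\|\Sigma_1^{-1/2}(\Sigma_2-\Sigma_1)\Sigma_1^{-1/2}\|_F.$$

**(F2)** (Hanson–Wright [15].) If $X$ is centered Gaussian with covariance at most $cI$, then $X^\top EX$ deviates from its mean by $s$ or more with probability at most $2\exp(-c^{-1}\min\{s^2/\|E\|_F^2,\ s/\|E\|\})$.

**(F3)** (Hypercontractivity [16].) A polynomial $X$ of degree at most three in Gaussian variables satisfies $\mathbb EX^4\le9^3(\mathbb EX^2)^2$.

**(F4)** By Ball [17] and Brunn's theorem, affine sections of codimension $r$ of a unit cube have volume at most $2^{r/2}$. Hence, if $\xi$ has independent coordinates uniform on $[-1,1]$ and $v_1,\dots,v_r$ are linearly independent, then $(\langle v_a,\xi\rangle)_{a\le r}$ has density at most $\det(\langle v_a,v_b\rangle)^{-1/2}$.

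By compactness, $\|A^j\|\le c\rho^j$ on $\Theta$. Moreover,
$$I/c\ \le\ \text{spectral density of }(u,x,y)\ \le\ cI.\tag{7}$$
The lower bound holds because (1) recovers the nondegenerate white noise $(u,\omega,\nu)$ from $(u,x,y)$ through a bounded square transfer function.

The *truncated model* replaces $x_t$ by $\sum_{j=1}^MA^{j-1}(Bu_{t-j}+\omega_{t-j})$. This changes both $\mathcal M$ and the spectral density of $(u,x)$ by at most $c\rho^M$. By (7) and (F1), it changes the law of $((u_t)_{t=1}^T,z)$ in total variation by at most
$$c\sqrt T\rho^M\le cT^{-4}.\tag{8}$$
The last inequality holds for small $\eta$, because $M\ge(8\cdot2^J/J)\ln T$. We also take $\eta$ small enough that $W>2\ell$.

### 8.2 Proof of Lemma 1

Call a dyadic subinterval $I$ of the cell *good* if $s(I')\ge s(I)-\eta r$ for every dyadic $I'\subset I$ whose length is $2^{-r}$ times that of $I$.

Descend from the whole cell as follows. If the current interval is good, record it and pass to a half whose slope is no larger. Otherwise, jump to a subinterval that violates the inequality. Stop on reaching a unit interval $[i^*,i^*+1]$.

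Slopes stay positive and never increase. A jump of $r$ levels lowers the slope by more than $\eta r$, so jumps cover fewer than $2\lambda/\eta=J/4$ levels in total. Hence at least $J/4$ recorded intervals have length $2^j$ with $j\in(J/2,J]$. Keep exactly $J/4$ of them.

Let $I=[a,b]$ be one of these, of length $2^j$, and let $i\in I$. The interval $[a,i]$ is a union of dyadic intervals of distinct lengths. Therefore
$$k_i-k_a\ge s(I)(i-a)-\eta2^j\sum_{r\ge0}r2^{-r}=s(I)(i-a)-2\eta2^j.$$
The same argument on $[i,b]$ gives the opposite bound, so $|k_i-k_a-s(I)(i-a)|\le2\eta2^j$. Applying this to $i$ and $i^*$ yields
$$|k_i-k_{i^*}-s(I)(i-i^*)|\le4\eta2^j.$$
Let $s_j$ be $s(I)$ rounded down to $\eta\mathbb Z$, which adds an error of at most $\eta2^j$. Let $e_j$ point from $i^*$ to the farther endpoint of $I$. This cone has the required properties. ∎

### 8.3 Proof of Proposition 1

By (8), we may work in the truncated model.

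*Counting templates.* In a block there are at most $2^K$ choices of cells. Each cone has at most $2^J$ choices of $i^*$ and $3^J$ choices of levels and signs. Its slopes form a monotone sequence of length $J/4$ in a set of at most $J/4$ values, giving at most $2^J$ choices. The tip times have at most
$$T\binom W{K/2-1}\le T(2e\lambda2^J)^{K/2}\le T4^{JK/2}$$
choices. A block therefore has at most $T2^K48^{JK/2}\le Te^{24q}$ templates.

*Concentration.* Take $\eta$ small enough that $\eta2^{J/2}\ge1$. Every row of a level-$j$ tube has at most $13\eta2^j$ entries. So does every column, since $s_j\ge1$. By condition 3, all row and column sums of $w$ are at most $8\cdot52\eta$. Each weighted tube also has squared Frobenius norm at most $52\eta$. Thus
$$\|w\|\le416\eta,\qquad\|w\|_F^2\le416\eta q.$$
The covariance of $(z,u)$ is at most $cI$. Applying (F2) entrywise gives
$$\mathbb P\big(\|Z(w)-\mathbb EZ(w)\|\ge dq/4\big)\le2nm\,e^{-q/(c\eta)},$$
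with $c$ independent of $\eta$. Choose $\eta\le1/(30c)$. There are at most $T$ blocks and $q\ge\ln T$. Hence, with probability at least $1-cT^{-4}$,
$$\|Z(w)-\mathbb EZ(w)\|<dq/4\quad\text{for all templates.}\tag{9}$$
Assume (9) from now on.

*Part (a).* A template with position $\tau$ involves only inputs at times in $[\tau-W,\tau+2W]$. If $\tau$ is outside the interval in (a), these inputs are independent of the states of group $g$. Then $\mathbb EZ(w)=0$, and the template fails.

*Groups of slope at most $\lambda$ are anchored.* Let $g\in[1,G-2]$ be such a group. One of its blocks has slope at most $\lambda$, and at least half of the cells of that block have slope at most $2\lambda$. Take the cones of Lemma 1 in $K/2$ of these cells. We check that they form a template.

Condition 2 holds because the block spans a time of at most $W$. Every $(i,t)$ in a tube satisfies $|t-k_i|\le11\eta2^J<2^{J-1}$, which gives condition 1. Each cell spans a time of at least $2^J$, so the same inequality shows that each $t$ meets at most two cones. Within a cone, (4) implies
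$$s_j2^{j-3}\le|t-t^*|\le s_j2^j.$$
The numbers $s_j2^j$ at least double from one level to the next, so $t$ meets at most four tubes of the cone. Each $i$ meets at most two tubes in all. This gives condition 3.

Row $i$ of a level-$j$ tube contains every $t$ with $|t-k_i|\le\eta2^j$. The tube has $2^{j-2}$ rows, each of weight $2^{2-j}$. Therefore, for small $\eta$,
$$\|\mathbb EZ(w)-q\bar H\|\le q\sum_{r>\eta2^{J/2}}\|H_r\|\le dq/4.$$
By (9), the template passes.

*Part (b).* There are $G-18\ge N/(2W)$ candidates $g$, and their spans $\kappa_{g+9}-\kappa_{g-8}$ sum to at most $17LN$. Hence at most $17LN/(\lambda W)=N/(4W)$ spans exceed $\lambda W$. For every other $g$, both groups $g\pm8$ are anchored, and (a) gives $\tau_{g+8}-\tau_{g-8}\le\lambda W+6W=V$. ∎

### 8.4 Proof of Proposition 2

The map $\Phi$ is smooth on the open set of stable, controllable parameters with $Q,R>0$. We show that it is injective there and has an injective differential.

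Fix $\xi\in\mathbb R^n$ and $\alpha\in\mathbb R^m$, and put $h_j=\xi^\top H_j\alpha$. By Wick's formula, contracting the $(a,b)$ component of $\mathcal M$ with $\xi^{\otimes3}\otimes\alpha^{\otimes3}$ gives $6r(a,b)$, where
$$r(a,b)=\sum_jh_jh_{j+a}h_{j+a+b}=(\xi^\top\otimes\xi^\top A^a\otimes\xi^\top A^{a+b})(I-A^{\otimes3})^{-1}(B\alpha)^{\otimes3}.$$
By Cayley–Hamilton, $r$ satisfies a monic linear recurrence of order $n^2$ in $a$ and one of order $n$ in $b$. A difference of two such arrays, or a derivative with respect to $\theta$, satisfies the recurrences given by the products or squares of the characteristic polynomials. These have order at most $\ell$. So if such an array vanishes for $0\le a,b<\ell$, it vanishes for all $a,b\ge0$.

Let $h(\zeta)=\sum_jh_j\zeta^j$, a rational function. Every Fourier coefficient on the torus of
$$h(\zeta_1)h(\zeta_2)h\big(1/(\zeta_1\zeta_2)\big)\tag{10}$$
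equals $r(a,b)$ for some $a,b\ge0$.

*Injectivity.* Suppose $\Phi(\theta)=\Phi(\tilde\theta)$. Take $(\xi,\alpha)$ in the dense set where $h_1\tilde h_1\ne0$. Then $f=\tilde h/h$ is regular and nonzero at $0$, and (10) gives
$$f(\zeta_1)f(\zeta_2)f\big(1/(\zeta_1\zeta_2)\big)=1.$$
Logarithmic differentiation in $\zeta_1$ shows that $\zeta f'(\zeta)/f(\zeta)$ takes the same value at $\zeta_1$ and at $1/(\zeta_1\zeta_2)$. It is therefore constant, and it vanishes at $0$. So $f$ is a real constant with $f^3=1$, and $H_j=\tilde H_j$ for all $j$.

The matrix $[H_1\cdots H_n]$ has full row rank. The relations
$$B=H_1,\qquad A[H_1\cdots H_n]=[H_2\cdots H_{n+1}],\qquad Q=\Pi-A\Pi A^\top-BB^\top,\tag{11}$$
together with the last two components of $\Phi$, now give $\theta=\tilde\theta$.

*Differential.* Suppose $\dot\Phi=0$ in a direction $\dot\theta$, and let $h_1\ne0$. By (10), $f=\dot h/h$ satisfies
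$$f(\zeta_1)+f(\zeta_2)+f\big(1/(\zeta_1\zeta_2)\big)=0.$$
As before, $\zeta f'(\zeta)$ is constant and vanishes at $0$. Hence $f$ is constant, and so zero. Thus $\dot H_j=0$ for all $j$. Differentiating (11) and the last two components of $\Phi$ gives $\dot\theta=0$.

Finally, suppose $|\Phi(\theta_r)-\Phi(\theta_r')|/|\theta_r-\theta_r'|\to0$ along convergent sequences in $\Theta$. By injectivity, their limits coincide. A limit point of the normalized differences is then a nonzero vector in the kernel of the differential, a contradiction. ∎

### 8.5 Proof of Theorem 1

If $N<38W$, the claim follows from (3) and compactness. Otherwise, Proposition 2 gives
$$|\hat\theta-\theta|^2\le c\min\{1,|\hat\Phi-\Phi(\theta)|^2\}.$$
The sample means in Step 4 are unbiased. Their variances are at most $c/N$, because covariances decay geometrically and $|k_i-k_j|\ge|i-j|$. It remains to bound $\mathbb E\min\{1,|\hat{\mathcal M}-\mathcal M|^2\}$. By (8), we may work in the truncated model and let $\mathcal M$ denote its moment.

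*Localized anchors.* For the analysis, rerun Steps 1 and 2, allowing in each group $g$ only the templates with position in $[\kappa_g-3W,\kappa_{g+1}+3W]$. Let $\tau_g^\circ$ be the resulting anchors and $\chi_g$ the indicator that $g$ is accepted. On the event of Proposition 1, this changes nothing.

The existence and value of $\tau_g^\circ$ depend only on $(u_t,\omega_t)$ for $t\in[\kappa_g-5W,\kappa_{g+1}+5W]$. Every group spans a time of at least $W$. Hence $\chi_g$ and $\tau^\circ_{g\pm8}$ depend only on times outside $(\kappa_g-2W,\kappa_{g+1}+2W)$.

Put $\mathcal C_g=[\kappa_g-W,\kappa_{g+1}+W]$. When $\chi_g=1$, the window $[\tau^\circ_{g-8}+2\ell,\tau^\circ_{g+8}]$ contains $\mathcal C_g$. Let $\Psi_g=\sum_{t\in\mathcal C_g}\psi_t$. Let $\Psi'_g$ be the sum of $\psi_t$ over the rest of the window if $\chi_g=1$, and zero otherwise. Define
$$Y_g=\chi_g(X_g\otimes\Psi_g-W\mathcal M)+X_g\otimes\Psi_g'.$$
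On the event of Proposition 1,
$$|\hat{\mathcal M}-\mathcal M|\le\frac4N\Big|\sum_gY_g\Big|.\tag{12}$$

*Mean.* The tensor $X_g$ has mean zero and depends only on times in $[\kappa_g-W,\kappa_{g+1}]$. It is therefore independent of the family formed by the two anchors and all $\psi_t$ with $t\notin\mathcal C_g$. It follows that
$$\mathbb E\,X_g\otimes\Psi_g'=0,\qquad\mathbb E\,X_g\otimes\Psi_g=\sum_{t\in\mathbb Z}\mathbb E\,X_g\otimes\psi_t=W\mathcal M.$$
The pair $(X_g,\Psi_g)$ depends only on times inside $(\kappa_g-2W,\kappa_{g+1}+2W)$, so it is independent of $\chi_g$. Thus $\mathbb EY_g=0$.

*Variance.* If $\mathcal C_g$ is longer than $V$, then $Y_g=0$. Otherwise, summability of covariances gives $\mathbb E|X_g|^2\le cW$ and $\mathbb E|\Psi_g|^2\le cV$. By (F3) and Cauchy–Schwarz, $\mathbb E|X_g\otimes\Psi_g|^2\le cWV$.

Next, $\Psi_g'$ consists of two partial sums of at most $V$ terms, which start at the deterministic ends of $\mathcal C_g$. Within each residue class modulo $2\ell$, the $\psi_t$ are independent and centered. Doob's maximal inequality gives $\mathbb E|\Psi'_g|^2\le cV$. Since $\Psi_g'$ is independent of $X_g$, we obtain $\mathbb E|Y_g|^2\le cWV$.

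Finally, $Y_g$ depends only on times in $[\kappa_{g-8}-5W,\kappa_{g+9}+5W]$. So $Y_g$ and $Y_{g'}$ are independent when $|g-g'|\ge28$, and
$$\mathbb E\Big|\sum_gY_g\Big|^2\le c\,\frac NW\,WV=cNV.$$
By (12) and Proposition 1, $\mathbb E\min\{1,|\hat{\mathcal M}-\mathcal M|^2\}\le cV/N+cT^{-4}$. Now apply (3). ∎

### 8.6 Proof of Lemma 2

*Construction.* Let $\Lambda=2^\beta$ be the least power of two with $\Lambda\ge\log_2N$. For $0\le l<\Lambda$, put
$$\alpha_l=\frac{\text{largest power of two dividing }l+1}{\Lambda(\beta+1)},\qquad\sigma(j,j')=\max_{j\le l\le j'}\alpha_l.$$
Then $\sum_l\alpha_l\le1$. Any $D$ consecutive integers include a multiple of a power of two exceeding $D/2$. Hence $\sigma(j,j')\ge(j'-j+1)/(2\Lambda(\beta+1))$, and for $j'<\Lambda$,
$$\sum_{j=0}^{j'}\frac1{\sigma(j,j')}\le2\Lambda(\beta+1)^2.\tag{13}$$

To each dyadic set $I=\{s2^l+1,\dots,(s+1)2^l\}$ of level $l=l(I)<\Lambda$, attach an independent variable $\xi_I$, uniform on $[-1,1]$. Set
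$$U_i=\sum_I\alpha_{l(I)}\,\xi_I\,|I\cap[1,i]|,\qquad k_i=\lfloor3Li/4+LU_i/8\rfloor.$$
Since $|U_i-U_{i-1}|\le1$, all spacings lie in $[L/2,L]$.

*Reduction to distances.* Let $S=\{i_1<\dots<i_r\}$, $i_0=0$, and $E_a=\{i_{a-1}+1,\dots,i_a\}$. Then
$$U_{i_a}-U_{i_{a-1}}=\langle v_a,\xi\rangle,\qquad v_a(I)=\alpha_{l(I)}|I\cap E_a|.$$
Write $b\prec a$ if $|E_b|>|E_a|$, or if $|E_b|=|E_a|$ and $b<a$. Let $d_a$ be the distance from $v_a$ to the span of $\{v_b:b\prec a\}$. The Gram determinant equals $\prod_ad_a^2$, and passing from increments to positions preserves volume. By (F4),
$$p(S)\le(8/L)^r\prod_ad_a^{-1}.\tag{14}$$

Arrange $1,\dots,r$ in a binary tree as follows. The root is the $\prec$-first element, and the two subtrees are built recursively from the elements to its left and right. Let $a^-$ and $a^+$ be the nearest elements to the left and right of $a$ that precede it, when they exist. The parent of $a$ is the $\prec$-later of these.

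Define the level $j_a\in[0,\Lambda-1]$ by $2^{j_a+1}-1\le|E_a|<2^{j_a+2}-1$. Then $E_a$ contains a dyadic set of every level up to $j_a$. Let $j_a'\ge j_a$ be the level of the parent of $a$, or $\Lambda-1$ for the root. We claim that
$$d_a\ge2^{j_a}\sigma(j_a,j_a')/\sqrt3.\tag{15}$$

To see this, fix $l\in[j_a,j_a']$. Choose a level-$l$ dyadic set $I$ with $|I\cap E_a|\ge2^{j_a}$, and level-$l$ dyadic sets $I^\pm\subset E_{a^\pm}$. Define a vector $\phi$ by
$$\phi(I)=1,\qquad\phi(I^\pm)=-2^{-l}|I\cap E_{a^\pm}|,$$
with all other entries zero and missing neighbors omitted. By construction, $\phi$ is orthogonal to $v_{a^\pm}$. Every other $E_b$ with $b\prec a$ lies beyond $E_{a^-}$ or $E_{a^+}$. It misses $I$, because $I$ lies between $I^-$ and $I^+$, so $\phi$ is orthogonal to $v_b$ too. Since $|\phi|\le\sqrt3$ and $\langle v_a,\phi\rangle\ge\alpha_l2^{j_a}$, maximizing over $l$ proves (15).

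*Summation.* The set $S$ is determined by the shape of its tree and the lengths $|E_a|$. There are at most $4^r$ shapes, and $2^{j+1}$ lengths of level $j$. Insert (15) into (14) and sum over the lengths from the leaves upward, using (13) at each node. This gives
$$\sum_{|S|=r}p(S)\le\Big(\frac8L\cdot4\cdot2\sqrt3\cdot2\Lambda(\beta+1)^2\Big)^r.$$
Since $\Lambda<2\log_2N$, the lemma follows. ∎

### 8.7 Proof of Theorem 2

Draw $k$ as in Lemma 2. Multiply the states by $\Pi^{-1/2}$, so that they have covariance $I$.

*Whitening.* Let $\varepsilon_t$ stack $u_t$ and the normalized Kalman innovation of $y_t$. These vectors are i.i.d. standard Gaussian and generate the two-sided input-output record. We have
$$x_t=\sum_{j\in\mathbb Z}D_j\varepsilon_{t+j}+r_t,\qquad D_j=\mathbb Ex_0\varepsilon_j^\top,$$
with $r$ independent of $\varepsilon$. By stability, $D_j$ and the autocovariance of $r$ decay geometrically. By (7), $\operatorname{Cov}(r_0)\ge I/c$. Hence $\|\sum_jD_jD_j^\top\|\le\gamma<1$, with $\gamma$ depending only on $\Theta$.

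Put $L_0=\lfloor L/10\rfloor$, so that all spacings exceed $4L_0$. Let
$$\tilde D_j=D_j\mathbf 1_{|j|\le L_0},\qquad\Gamma(t)=\sum_j\tilde D_j\tilde D_{j+t}^\top.$$
Then $\|\Gamma(t)\|\le\gamma$, $\sum_t\|\Gamma(t)\|\le c$, and $\Gamma(t)=0$ for $|t|>2L_0$.

Let $\tilde{\mathbb P}_k$ be the law of $(z,\varepsilon)$ when $z_i=\sum_j\tilde D_j\varepsilon_{k_i+j}+\tilde r_i$, with the $\tilde r_i$ i.i.d. $\mathcal N(0,I-\Gamma(0))$ and independent of $\varepsilon$. Compare it with the true law, conditionally on $\varepsilon$. The means differ by at most $c\sqrt N\rho^{L_0}$ in $L^2$, and the covariances differ by at most the same amount in Frobenius norm. By (F1) and (6), the total variation distance is at most $c\sqrt N\rho^{L_0}\le\delta/2$.

*Second moment.* Only finitely many $\varepsilon_t$ are linked to $z$ under the laws $\tilde{\mathbb P}_k$, and we restrict to these. Under $\tilde{\mathbb P}_k$, both $z$ and $\varepsilon$ are standard Gaussian. Their cross-covariance $\Omega_k=(\tilde D_{t-k_i})_{i,t}$ satisfies $\|\Omega_k\|^2\le\gamma$. Let $\mathbb P^0$ make them independent, and put $\mathcal L_k=d\tilde{\mathbb P}_k/d\mathbb P^0$. A Gaussian integral gives
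$$\mathbb E^0\mathcal L_k\mathcal L_{k'}=\det(I-\Omega_k\Omega_{k'}^\top)^{-1}=\exp\sum_{s\ge1}\frac1s\operatorname{tr}\big[(\Omega_k\Omega_{k'}^\top)^s\big].$$

The $(i,j)$ block of $\Omega_k\Omega_{k'}^\top$ is $\Gamma(k_i-k_j')$. Since the spacings exceed $4L_0$, the relation $|k_i-k'_j|\le2L_0$ defines a strictly increasing partial map $i\mapsto j$. Its only periodic points are fixed points, so only diagonal blocks contribute to the traces. Hence
$$\mathbb E^0\mathcal L_k\mathcal L_{k'}\le\prod_{i=1}^N\big(1+f(k_i-k_i')\big),\qquad f(t)=(1-\|\Gamma(t)\|)^{-n}-1,$$
where $F=\sum_tf(t)\le c$.

Let $k'$ be an independent copy of $k$. Conditionally on $k'$, the mean of $\prod_{i\in S}f(k_i-k_i')$ is at most $F^{|S|}p(S)$. Expanding the product and using Lemma 2 and (6), we obtain
$$\mathbb E^0(\mathbb E_k\mathcal L_k)^2\le\sum_{r\ge0}\Big(\frac{Fc_0\ln N(\ln\ln N)^2}L\Big)^r\le1+\delta^2.$$
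By Cauchy–Schwarz, the mixture of the $\tilde{\mathbb P}_k$ is within $\delta/2$ of $\mathbb P^0$ in total variation. The data are a function of $(z,\varepsilon)$, so the theorem follows. ∎

### 8.8 Proofs of Theorems 3 and 4 and Corollary 1

*Theorem 3.* The stabilizing solution of the Riccati equation is smooth in $\theta$ by the implicit function theorem, because the linearization is the Lyapunov operator of a stable matrix. The transfer function of the Kalman filter is therefore Lipschitz in $\theta\in\Theta$, uniformly on the unit circle. By (7) and Parseval's identity,
$$\mathbb E\big[|\hat x_t-x_t^*|^2\mid\mathcal D\big]\le c|\hat\theta-\theta|^2.$$
Now apply Theorem 1 and (2). ∎

*Theorem 4.* Replacing $\theta$ by $\theta^-$ preserves the input-output law and changes the signs of $z$ and $x_t^*$. The law $\mathbb P_\theta^0$ is invariant under $z\mapsto-z$, so Theorem 2 gives $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^-})\le2\delta$. Integrate the inequality
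$$\tfrac12\big(|\hat x_t-x_t^*|^2+|\hat x_t+x_t^*|^2\big)\ge|x_t^*|^2$$
against $\min\{\mathbb P_\theta,\mathbb P_{\theta^-}\}$ and the common law of the online history. The gap, averaged over the sign and the schedule, is then at least $(1-2\delta)\Delta_0(\theta)$. Some sign and schedule attain at least this average. ∎

*Corollary 1.* Part (c) follows from Theorem 4 and the estimate zero. The upper bounds in (a) and (b) follow from Theorem 3.

The lower bounds use a standard two-point argument. Fix a known schedule and an interior point $\theta$. Compare it with $(A,sB,C/s,s^2Q,R)$, which multiplies the state by $s\in(1,2]$ and preserves the input-output law. Given the input-output record, $z$ has law $\mathcal N(\mu,\Sigma)$ or $\mathcal N(s\mu,s^2\Sigma)$. By (7), $\Sigma\ge I/c$ and $\mathbb E|\mu|^2\le cN$. By (F1), the two laws of the data are within $c(s-1)\sqrt N$ in total variation.

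Take $s-1$ to be a small multiple of $N^{-1/2}$, so that this distance is at most $1/2$ and both parameters lie in $\Theta$. The argument for Theorem 4 then gives a gap of at least $(s-1)^2\Delta_0(\theta)/8\ge1/(cN)$. ∎
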